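\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pri}{pri}
\DeclareMathOperator{\br}{br}

\title{Noisy Strategy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strategy improvement for parity games when the switching policy is
subject to noise. In each iteration, every vertex independently ignores the
policy with probability $\varepsilon$, and picks uniformly among its current
edge and its profitable edges. We show that, for fixed $\varepsilon>0$, the
choice of policy then hardly matters. For \emph{every} policy, oblivious or not,
the worst-case expected number of iterations on $n$ vertices lies between
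$2^{\Omega(n^{2/3})}$ and $2^{O(n^{2/3}\log n)}$. In particular, this determines
the complexity of the randomized policy of Mansour and Singh on binary parity
games, up to a logarithmic factor in the exponent. The upper bound comes from a
structural theorem about snares, which shows that every long run on a parity
game neglects a small set of edges. The lower bound comes from one family of
games that is hard for all noisy policies at once.
\end{abstract}

\section{Introduction}

Strategy improvement is a local search method for games played on finite graphs.
It keeps a positional strategy for one player, computes the edges that are
profitable for that strategy, and switches some of them. The rule that decides
which ones to switch is called the switching policy. V\"oge and
Jurdzi\'nski~\cite{vj00} gave such an algorithm for parity games, and
Bj\"orklund and Vorobyov~\cite{bv07} gave one for mean-payoff games. This paper
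is about the second algorithm, applied to parity games.

The number of iterations depends heavily on the policy. At one extreme, a policy
that knows an optimal strategy needs at most $n$ iterations on a game with $n$
vertices~\cite{fri-thesis}. Parity and mean-payoff games can now be solved in
polynomial time, by a result of OpenAI (see Comin~\cite{comin26} for an account
and explicit bounds), so such knowledge is no longer out of reach. At the other
extreme, Friedmann~\cite{fri11} proved exponential lower bounds for the
all-switches policy and for the optimal policy of Schewe~\cite{schewe08}.
Superpolynomial lower bounds have followed for many other
policies~\cite{fhz11,dfh23}, and for some classes of policies with restricted
information~\cite{dlmm26}.

Fearnley~\cite{fearnley10} proposed an explanation for Friedmann's examples. He
defined a snare to be a subgame that the improving player wins, but that the
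opponent may be able to leave. The examples contain small snares, and they keep
distracting the policy before it has closed them. Fearnley's non-oblivious
policies remember snares, and so avoid this trap, although Friedmann later found
other examples on which snare memorization takes superpolynomial
time~\cite{fri13}. This explanation was drawn from particular games. It is
natural to ask whether \emph{every} exponential run must rely on a distraction
of this kind.

If so, then exponential behaviour should be fragile, because a policy that made
occasional random errors would sometimes close a small snare by accident. The
simplest test case is the policy of Mansour and Singh~\cite{ms99}, also called
Switch-Half or Random-Jump, which switches each profitable edge of a binary game
with probability $1/2$. To our knowledge, the best published upper bound for it
is about $(3/2)^n$, which holds on all acyclic unique sink
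orientations~\cite{hpz14}. A superpolynomial lower bound is
known~\cite{fri-thesis}. It is derived from the $2^{\Omega(n^{1/4})}$
construction of Friedmann, Hansen, and Zwick for Random-Edge~\cite{fhz11}.

\paragraph{Our contributions.}
We show that, on parity games, distraction is the only source of exponential
behaviour. Consider any run, under any policy, with more than $B\,(2n)^{16n/L}$
iterations, where $L\le n$. We prove that there is one partial strategy with at
most $L$ edges that contains a profitable edge in each of $B$ consecutive
iterations (Theorem~\ref{thm:neglect}). The proof finds these edges as the
missing part of a snare.

We then add noise of rate $\varepsilon$ to an arbitrary policy. For fixed
$\varepsilon$, the expected number of iterations is at most
$2^{O(n^{2/3}\log n)}$ on all parity games, and at most
$2^{O((n\log n)^{2/3})}$ on binary ones (Theorem~\ref{thm:upper}). Even a rate
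as small as $2^{-n^{0.99}}$ brings every policy down to $2^{o(n)}$ iterations.

Finally, we show that the exponent $2/3$ is correct for every policy. We
construct binary parity games on which every policy with noise of fixed rate
needs $2^{\Omega(n^{2/3})}$ iterations with high probability
(Theorem~\ref{thm:lower}). The policy may remember its whole history, and it may
know an optimal strategy. So the noise that speeds up the worst policies slows
down the best ones to essentially the same bound. One special case is that the
Mansour--Singh policy is subexponential on binary parity games, but is slower in
the worst case than the $2^{O(\sqrt{n\log n})}$ randomized policy
of~\cite{bv07}.

Our upper bound balances small subgames against large ones. That idea is due to
Jurdzi\'nski, Paterson, and Zwick~\cite{jpz08}, and it was developed further by
Parys~\cite{parys19}. They use it to design recursive algorithms, whereas we use
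it to analyse a run over which we have no control. Our lower bound follows
Friedmann's plan of a binary counter whose bits are held open by a
clock~\cite{fri11}. It borrows slowly closing cycles from~\cite{fhz11}, and the
use of two gadgets per bit from the lower bounds for Zadeh's
rule~\cite{fri-thesis,dfh23}. The new ingredients are a clock whose speed no
policy can change by more than a factor of two, and bit gadgets of size
$O(\sqrt k)$ that survive for $2^k$ steps.

\section{Preliminaries}

A \emph{parity game} consists of a directed graph on a set $V$ of $n\ge2$
vertices together with a sink $s$. Each vertex of $V$ has an outgoing edge,
belongs to Max or to Min, and has a priority $\pri(v)\in\{0,\dots,2n-1\}$.
Priorities need not be distinct. We put $N=4n$ and give $v$ the weight
$w(v)=(-N)^{\pri(v)}$. A simple cycle then has positive weight if its largest
priority is even, and negative weight otherwise. The game is \emph{binary} if
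every Max vertex has two outgoing edges. An ordinary parity game is put in this
form by giving every Max vertex a retreat edge to the sink~\cite{bv07}.

A \emph{strategy} $\sigma$ chooses a successor for each Max vertex. The graph
$G_\sigma$ contains the chosen edges and all edges of Min. We call $\sigma$
\emph{admissible} if all cycles of $G_\sigma$ are positive. The \emph{valuation}
$\Val^\sigma(v)$ is then the least weight of a path from $v$ to $s$ in
$G_\sigma$, or $\infty$ if there is none, with $\Val^\sigma(s)=0$. An edge
$(v,u)$ is \emph{tight} if $\Val^\sigma(v)=w(v)+\Val^\sigma(u)<\infty$. A
\emph{best response} $\br(\sigma)$ chooses a tight edge at each Min vertex with
finite valuation. An edge $(v,u)$ of Max is \emph{profitable} if
$\Val^\sigma(u)>\Val^\sigma(\sigma(v))$.

\begin{theorem}[\cite{bv07}]
If an admissible strategy is changed by switching profitable edges, at most one
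per vertex, then the result is admissible and no valuation decreases. An
admissible strategy with no profitable edge is optimal.
\end{theorem}

Strategy improvement starts from an admissible strategy, and switches profitable
edges until none remain. Our worst-case bounds range over both the game and the
starting strategy.

Following Fearnley, a \emph{snare} is a pair $(W,\chi)$, where $W\subseteq V$
and $\chi$ chooses a successor in $W$ for each Max vertex of $W$, such that
every cycle in $W$ that follows $\chi$ is positive. A strategy $\sigma$ is
\emph{inconsistent} with the snare if $\br(\sigma)$ uses no edge that leaves $W$.

\begin{proposition}[\cite{fearnley10}]\label{prop:snare}
If $\sigma$ has finite valuations on a nonempty set $W$ and is inconsistent with
the snare $(W,\chi)$, then some edge of $\chi$ is profitable in $\sigma$.
\end{proposition}

Indeed, otherwise $\Val^\sigma(v)\ge w(v)+\Val^\sigma(u)$ would hold on every
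edge of $\chi$ and $\br(\sigma)$ in $W$, and these edges would contain a cycle
that is not positive.

We will often ignore small priorities. For $0\le p\le 2n$, let $w_p(v)=w(v)$ if
$\pri(v)\ge p$, and let $w_p(v)=0$ otherwise. Let $\Val^\sigma_p(v)$ be
$\Val^\sigma(v)$ rounded to the nearest multiple of $N^p$. The priorities below
$p$ contribute at most $N^p/4$ in absolute value to a simple path, so
$\Val_p^\sigma(v)$ is the $w_p$-weight of a shortest path from $v$. Rounding is
monotone. Hence $\Val_p$ never decreases during strategy improvement, and
\begin{equation}\label{eq:bellman}
\Val_p^\sigma(v)\le w_p(v)+\Val_p^\sigma(u)
\end{equation}
holds on every edge of $G_\sigma$. On every tight edge it holds with equality.

\section{Strategy Improvement With Noise}

In this paper a \emph{switching policy} is any rule that proposes, in each
iteration, a possibly empty set of profitable edges with at most one edge per
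vertex. It may depend on the whole game and the whole history, it may be
randomized, and it need not be efficient.

\begin{definition}[Noise]
Let $0<\varepsilon\le1$. Under $\varepsilon$-noise, in each iteration every Max
vertex is independently \emph{overruled} with probability $\varepsilon$. An
overruled vertex chooses uniformly among its current edge and its profitable
edges. The other vertices follow the policy.
\end{definition}

On binary games, taking $\varepsilon=1$ gives the Mansour--Singh policy. More
generally, suppose that each profitable edge of a binary game is switched
independently with probability $q\in(0,1)$. If $q\ge1/2$ then this is
all-switches with $\varepsilon=2-2q$, and if $q\le 1/2$ then it is the empty
policy with $\varepsilon=2q$. Our main results are the following.

\begin{theorem}\label{thm:upper}
Consider a parity game with $n$ vertices in which Max has outdegree at most
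$\Delta$, and let $\lambda=\ln(2\Delta/\varepsilon)$. For every admissible
starting strategy and every switching policy, the expected number of iterations
under $\varepsilon$-noise is at most
\[
\exp\Bigl(O\bigl(\lambda+\lambda^{1/3}(n\log n)^{2/3}\bigr)\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There are constants $\gamma,n_0>0$ with the following property. For every
$\varepsilon\in(0,1]$ and every $n\ge n_0\varepsilon^{-4}$ there is a binary
parity game with at most $n$ vertices, and an admissible starting strategy, from
which every switching policy under $\varepsilon$-noise takes at least
$2^{\gamma(\varepsilon n)^{2/3}}$ iterations, with probability at least
$1-2^{-\gamma(\varepsilon n)^{2/3}}$.
\end{theorem}

Both theorems hold whether or not we count the iterations in which nothing is
switched.

\section{Long Runs Neglect Snares}\label{sec:neglect}

This section makes no use of noise. A \emph{run} of length $T$ is a sequence
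$\sigma_0,\dots,\sigma_{T-1}$ of admissible strategies, each of which has a
profitable edge, where $\sigma_{t+1}$ arises from $\sigma_t$ by switching a
possibly empty set of profitable edges. We refer to the indices as times. A
\emph{partial strategy} is a set of edges that leave distinct Max vertices.

\begin{definition}[Attentive Run]
A run \emph{neglects} a partial strategy $\chi$ on an interval of times if, at
each of those times, some edge of $\chi$ is profitable. For positive integers
$L\le n$ and $B$, the run is $(L,B)$-\emph{attentive} if it neglects no partial
strategy with at most $L$ edges on an interval of length $B$.
\end{definition}

Neglect is always easy to end. If the vertices of $\chi$ switch to $\chi$
whenever this is profitable, and make no other switch, then within $L$
iterations no edge of $\chi$ is profitable. This is the idea behind Fearnley's
procedure FixSnare. We will show that attentive runs are short. The proof is an
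induction over parts of the game that are not disturbed from outside.

\begin{definition}[Region]
Let $I$ be an interval of times, and let $H\subseteq V$ have finite valuations
throughout $I$. An edge is \emph{relevant} in $I$ if it is tight or profitable
at some time in $I$. Let $\partial H$ be the set of vertices outside $H$,
possibly including $s$, that are entered by a relevant edge from $H$. We call
$(H,I)$ a \emph{region} if the valuations on $\partial H$ are finite and
constant during $I$, and at every time in $I$ some vertex of $H$ has a
profitable edge.
\end{definition}

Fix a region of an $(L,B)$-attentive run. A \emph{$p$-phase} is a maximal
subinterval of $I$ during which $\Val_p$ does not change on $H$. It is
\emph{long} if its length is at least $B$. In a $p$-phase, the \emph{label} of
$v\in H$ is $\Val_p(v)-w_p(v)$, which is the rounded valuation of its successor
on a shortest path. The vertices of $H$ with a given label form a \emph{class}.
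A class is \emph{giant} if fewer than $L/2$ vertices of $H$ lie outside it.

The classes of a long phase can be analysed one after another.

\begin{proposition}\label{prop:split}
The classes of a long $p$-phase can be numbered $H_1,\dots,H_r$, and the phase
can be cut into possibly empty intervals $I_1,\dots,I_r$, so that each
$(H_j,I_j)$ is a region.
\end{proposition}

This gives much smaller regions unless there is a giant class. The main step is
to show that long phases with a giant class are rare. We compare two of them.
Between the two, no vertex can gain more than the giant class does, and some
vertex that was level with the giant class must fall below it. Otherwise, the
vertices that gain the most would form a snare in the earlier phase, with fewer
than $L$ of its edges missing, and those edges would be neglected. Since each
vertex can fall below the giant class only once, we obtain the following bound.

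\begin{proposition}\label{prop:giant}
For each $p$, a region of an $(L,B)$-attentive run has at most $n+2$ long
$p$-phases with a giant class.
\end{proposition}

Together, the two propositions remove $L/2$ vertices from a region at the cost
of a polynomial factor in its length.

\begin{theorem}\label{thm:neglect}
Every $(L,B)$-attentive run on a parity game with $n$ vertices has length at
most $B\,(2n)^{16n/L}$.
\end{theorem}

\section{Using Noise To Close Snares}\label{sec:upper}

We can now explain Theorem~\ref{thm:upper}. Let $\chi$ have $L$ edges. The noise
ends the neglect of $\chi$ if it overrules the $L$ vertices of $\chi$ in the
right way for $L$ consecutive iterations. This has probability
$e^{-O(\lambda L^2)}$. It does not matter what the other vertices do in the
meantime, which is why the argument applies to every policy.

A union bound over all such $\chi$ shows that the run is likely to be
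$(L,B)$-attentive for a moderate value of $B$. Theorem~\ref{thm:neglect} then
bounds its length by
\[
\exp\bigl(O(\lambda L^2+L\log n+(n/L)\log n)\bigr).
\]
The exponent $2/3$ comes from balancing $L^2$ against $n/L$.

\section{A Game That Is Hard For Every Policy}\label{sec:lower}

The same balance guides the lower bound. We build a counter with $k$ bits, in
which each bit is a snare with $O(\sqrt k)$ vertices. To close such a snare too
early, the policy needs the noise to spare about $\sqrt k$ vertices for about
$\sqrt k$ iterations, and this has probability $2^{-\Omega(k)}$.

\subsection{The Construction}

Let $r=\lceil2/\varepsilon\rceil$, let $\rho\ge32r$ be an integer, and put
\[
k=\rho^2,\qquad \tau=8r\rho,\qquad \Lambda=2\tau\rho=16rk,\qquad J=10\rho.
\]
We describe the game with weights on its edges. We use the numbers
\[
\mu=N^2,\quad Q_h=N^{2(J-h)+3},\quad R=N^{2J+3},\quad P_j=N^{2j}R,\quad
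F_j=NP_j,\quad C_j=F_j-P_j .
\]
Each edge weight will be a sum of at most two powers of $-N$. It is realized by
subdividing the edge with Min vertices of the corresponding priorities. All
vertices named below have priority $0$, those with one outgoing edge belong to
Min, and an edge has weight $0$ unless we say otherwise. As before, $N$ is four
times the number of vertices.

\paragraph{The counter.}
The vertex $a_{k+1}$ has an edge to $s$, and $b_{k+1}$ has an edge of weight
$-P_{k+1}$ to $s$. Each level $j=1,\dots,k$ has three Max vertices.
\begin{itemize}
\item $a_j$ has edges to $a_{j+1}$ and $b_{j+1}$.
\item $b_j$ has edges of weight $-P_j$ to the centres of the gadgets $(j,0)$ and
$(j,1)$, defined below.
\item $U_1$ has edges to $a_1$ and $b_1$. For $j>1$, the vertex $U_j$ has an
edge to $U_{j-1}$, and an edge of weight $C_{j-1}$ to $a_{j-1}$.
\end{itemize}

\paragraph{The clocks.}
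There are two clocks. The \emph{input} of clock $0$ is $a_1$, and the input of
clock $1$ is $b_1$. Clock $\kappa$ has a \emph{floor} vertex $f_\kappa$, and is
built from lanes. A \emph{lane} is a sequence of Max vertices, each with an
\emph{exit} edge and a \emph{default} edge. The default edge leads to the next
vertex of the lane, or from the last vertex to $f_\kappa$. The first vertex is
the \emph{output}, and the valuation of a lane is that of its output.

Each clock has $11\Lambda$ \emph{gates}, which are lanes with $\rho$ vertices.
The exit edges of gate $g$ have weight $-N$. They lead to the output of gate
$g-1$, or to the input if $g=1$. We write $S_\kappa$ for the output of gate
$\Lambda$. The floor $f_\kappa$ has one edge, of weight $-R$, to $S_{1-\kappa}$.

For $h=1,\dots,J$ let $g_h=\Lambda+2\tau h$. \emph{Block} $h$ consists of $\rho$
vertices whose exit edges have weight $-Q_h$ and lead to the output of gate
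$g_h$. The odd blocks, in decreasing order of $h$, form one lane, and the even
blocks in decreasing order form another. These two lanes are the \emph{rails} of
the clock.

\paragraph{The gadgets.}
The \emph{source} of gadget $(j,0)$ is $a_{j+1}$, and the source of gadget
$(j,1)$ is $b_{j+1}$. Each gadget at level $j$ has the following parts.
\begin{itemize}
\item The \emph{centre} $m$ is a Min vertex with an \emph{escape} edge of weight
$F_j$ to the source.
\item The \emph{cap} $K$ is a Max vertex. It has an edge to $U_j$, and an edge
of weight $F_j$ to whichever of $a_{j+1}$ and $b_{j+1}$ is not the source.
\item For each of the four rails there is a \emph{port} $e$. This is a Min
vertex with an edge to the output of the rail, and an edge of weight $-Q_\rho$
to $K$.
\item For each port $e$ there is a \emph{chain} of Max vertices
$c_1,\dots,c_{32\tau}$. The vertex $c_h$ has an \emph{outer} edge to $e$, and an
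\emph{inner} edge of weight $-N$ to $c_{h-1}$, where $c_0=m$. The centre has an
edge of weight $\mu$ to $c_{32\tau}$.
\end{itemize}

A chain is \emph{closed} if it uses only inner edges, and a gadget is closed if
all four of its chains are. The centre and the chains, with their inner edges,
form a snare. The whole game has $O(r\rho^3)$ vertices. Retreat edges can be
added without effect: if the two edges into $s$ are routed through a vertex with
a new largest even priority, then retreating is never profitable.

\subsection{Clocks and Chains}

From now on $\val$ denotes $\Val_1$, which ignores priority $0$. The
\emph{value} of an edge $(v,u)$ of weight $\omega$ is $\omega+\val(u)$. A Max
vertex never switches to an edge of smaller value. All valuations are finite.
Indeed, the escape edges connect the counter to $s$, and an admissible strategy
leads from each clock vertex to an input, because all cycles inside the clocks
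are negative.

Iteration $t$ leads from time $t$ to time $t+1$. If the algorithm terminates, we
extend it with empty iterations. A vertex of a binary game has at most one
profitable edge, so an overruled vertex just tosses a coin. We say that it is
\emph{pushed} if the coin tells it to switch whenever it can. Pushes are
independent, and each has probability $\varepsilon/2\ge1/r$. A pushed vertex
takes or keeps an edge of greatest value. The following definition lists all
that we need from the noise.

\begin{definition}[Good Noise]
The \emph{listed sequences} are the chains $c_1,\dots,c_{32\tau}$, the lanes
read from the last vertex to the output, the sequences $b_i,a_{i-1},\dots,a_1$,
and the sequences $U_i,\dots,U_j,K$, where $K$ is a cap at level $j$ and
$1\le i\le j+1$. The noise is \emph{good} if the following hold for every
$t\le8\Lambda2^k$.
\begin{enumerate}
\item[(N1)] The vertices of each listed sequence are pushed in order, in
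distinct iterations of $[t,t+\Lambda)$.
\item[(N2)] Any $2\tau$ consecutive gates each receive a push, in order, in
distinct iterations of $[t,t+4\tau)$.
\item[(N3)] Each block receives a push in $[t,t+\tau)$.
\item[(N4)] At least half of the vertices of each chain are pushed in
$[t,t+\tau)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:good}
If $\rho$ exceeds an absolute constant, then the noise is good with probability
at least $1-2^{-k}$.
\end{proposition}

We now assume that the noise is good, and consider only times up to
$8\Lambda2^k$. The rest of the argument is deterministic. Since valuations never
decrease, (N1) has the following consequence, which we call \emph{propagation}.
Suppose that a path from $v$ to $u$ consists of a listed sequence in reverse,
followed by $u$. Then $\val(v)$ at time $t+\Lambda$ is at least the weight of
the path plus $\val(u)$ at time $t$.

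The next proposition says that chains close slowly and open quickly.

\begin{proposition}\label{prop:chain}
Consider a chain with port $e$ in a gadget with centre $m$.
\begin{enumerate}
\item In each iteration, at most one vertex of the chain switches to its inner
edge.
\item If the chain is not closed, then
$\val(e)-32\tau N\le\val(c_{32\tau})\le\val(e)$, and so
$\val(m)\le\val(e)+\mu$.
\item If $\val(m)\le\val(e)$ throughout $[t,t+\tau)$, then the chain uses at
least $16\tau$ outer edges at time $t+\tau$.
\end{enumerate}
\end{proposition}

A lane or block is \emph{untouched} if it uses only default edges, and
\emph{touched} otherwise. A clock is in \emph{position} $g$ if exactly the gates
$1,\dots,g$ are touched, and each block $h$ with $g_h>g$ is untouched. A policy
cannot rush a clock, because a signal crosses only one gate per iteration. It
cannot stall a clock either, because a push at any of the $\rho$ vertices of the
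next gate advances it.

\begin{proposition}\label{prop:clock}
Suppose that a clock is in some position at time $t$, and that throughout
$[t,t')$ its input has valuation $b$ and its floor has valuation at most $b-R$.
\begin{enumerate}
\item The clock is in some position at every time in $[t,t']$. The position
never decreases, and it increases by at most one per iteration. While $2\tau$
gates remain, it increases by at least $2\tau$ in any $4\tau$ iterations.
\item Let $v_h=b-g_hN-Q_h$. Suppose that the clock reaches position $g_h$ at
time $u$, where $u+2\tau\le t'$. Then throughout $[u+\tau,u+2\tau)$ the rail
containing block $h$ has valuation $v_h$, and the other rail has valuation less
than $v_h-\mu$. Moreover $b-R<v_h-\mu$.
\end{enumerate}
\end{proposition}

We call $[u+\tau,u+2\tau)$ \emph{tick} $h$, we say that it ends at time
$u+2\tau$, and we call the rail containing block $h$ the \emph{leading} rail.
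During a tick, any chain that is not closed on another rail keeps the centre
low, and so the chain on the leading rail opens. That chain then plays the same
role in the next tick. In this way a running clock holds a gadget open for as
long as the cap is high enough for the ports to follow the rails.

\subsection{Counting}

Let $0\le x<2^k-1$ have binary digits $x_1,\dots,x_k$, least significant first,
and let $x_{k+1}=0$. Define
\[
A_j=\sum_{h>j}x_hC_h,\qquad \beta=A_0 .
\]
The \emph{leader} $\ell_j$ is $a_j$ if $x_j=0$, and is $b_j$ if $x_j=1$. We
write $o_j$ for the other vertex of this pair. At level $j$, the gadget with
source $\ell_{j+1}$ is \emph{active}, and the other one is \emph{inactive}. Let
$i$ be the least level with $x_i=0$. The active gadget at level $i$ is the
\emph{due} gadget. The \emph{guarded} gadgets are the inactive ones, together
with the active ones at levels $j>i$ with $x_j=0$.

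The \emph{spine} of $x$ consists of the edge from $a_j$ to $\ell_{j+1}$ for each
$j\le k$ with $x_j=0$, and the edge from $b_j$ to the active gadget for each $j$
with $x_j=1$. Clock $x_1$, whose input is $\ell_1$, is the \emph{current} clock.
The other clock, whose input is $o_1$, is \emph{idle}.

\begin{definition}[Representation]
A strategy \emph{represents} $x$ if the following hold.
\begin{enumerate}
\item[(S1)] It uses the spine of $x$, and $\val(\ell_j)=A_{j-1}$ for all $j$.
\item[(S2)] The current clock is in position $\Lambda$.
\item[(S3)] The cap of the due gadget has valuation at least $\beta$, and the
caps of the guarded gadgets have valuation at least $\beta+R$.
\item[(S4)] Each active gadget at a level with $x_j=0$ has a chain on a rail of
the idle clock that uses at least $8\tau$ outer edges.
\end{enumerate}
\end{definition}

From such a strategy the counter advances as follows. During the first $\rho$
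ticks, the idle clock is reset. The rails then pass the limit set by the cap of
the due gadget, so that gadget stops feeling the clock, and the noise closes it.
The gain travels down the counter and starts the idle clock. Its first $\Lambda$
gates give the caps time to adjust, and then the two clocks exchange roles. The
current clock holds every guarded gadget open throughout.

\begin{proposition}\label{prop:step}
Suppose that the strategy at time $t_0\le8\Lambda x$ represents $x\le2^k-3$.
Then, under every policy, the strategy at some time in $(t_0,t_0+8\Lambda]$
represents $x+1$, and at least $\Lambda$ of the iterations in between switch an
edge.
\end{proposition}

There is an admissible strategy that represents $0$. Applying
Proposition~\ref{prop:step} repeatedly gives at least $2^k$ iterations, and
Theorem~\ref{thm:lower} follows.

\section{Conclusions and Further Work}

We have shown that every exponentially long run of strategy improvement on a
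parity game neglects a small set of edges for a long time. Noise of a fixed rate
makes such neglect unlikely to last, but it also stops a policy from
concentrating on a snare. The two effects meet at the exponent $2/3$. Under such
noise, memory and knowledge of the game can improve the logarithm of the
worst-case running time by at most a logarithmic factor.

Several questions remain. On binary games, our two bounds differ by a factor of
$(\log n)^{2/3}$ in the exponent. They move further apart as $\varepsilon$ tends
to zero, and Theorem~\ref{thm:lower} says nothing for rates much below
$n^{-1/4}$. It would be interesting to find the largest rate at which some
policy is still polynomial.

Our lower bound applies to mean-payoff games, since its games are given by
integer weights, but our upper bound is proved only for parity games.
Proposition~\ref{prop:giant} relies on the fact that large weights on a cycle
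cannot cancel each other. We do not know whether Theorem~\ref{thm:upper} holds
for arbitrary weights. A counterexample would show that mean-payoff games can
delay strategy improvement in a way that parity games cannot.

\begin{thebibliography}{99}

\bibitem{bv07}
H.~Bj\"orklund and S.~Vorobyov.
A combinatorial strongly subexponential strategy improvement algorithm for mean
payoff games.
\emph{Discrete Applied Mathematics}, 155(2):210--229, 2007.

\bibitem{comin26}
C.~Comin.
Explicit strongly polynomial bounds for mean-payoff and parity games.
arXiv:2612.09645, 2026.

\bibitem{dfh23}
Y.~Disser, O.~Friedmann, and A.~V. Hopp.
An exponential lower bound for Zadeh's pivot rule.
\emph{Mathematical Programming}, 199, 2023.

\bibitem{dlmm26}
Y.~Disser, G.~Loho, M.~Maat, and N.~Mosis.
Lower bounds for ranking-based pivot rules.
In \emph{STACS}, 2026. arXiv:2512.16684.

\bibitem{fearnley10}
J.~Fearnley.
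Non-oblivious strategy improvement.
In \emph{LPAR}, 2010. arXiv:1003.2976.

\bibitem{fri11}
O.~Friedmann.
An exponential lower bound for the latest deterministic strategy iteration
algorithms.
\emph{Logical Methods in Computer Science}, 7(3), 2011.

\bibitem{fri-thesis}
O.~Friedmann.
\emph{Exponential Lower Bounds for Solving Infinitary Payoff Games and Linear
Programs}.
PhD thesis, LMU Munich, 2011.

\bibitem{fri13}
O.~Friedmann.
A superpolynomial lower bound for strategy iteration based on snare
memorization.
\emph{Discrete Applied Mathematics}, 161, 2013.

\bibitem{fhz11}
O.~Friedmann, T.~D. Hansen, and U.~Zwick.
Subexponential lower bounds for randomized pivoting rules for the simplex
algorithm.
In \emph{STOC}, pages 283--292, 2011.

\bibitem{hpz14}
T.~D. Hansen, M.~Paterson, and U.~Zwick.
Improved upper bounds for Random-Edge and Random-Jump on abstract cubes.
In \emph{SODA}, 2014.

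\bibitem{jpz08}
M.~Jurdzi\'nski, M.~Paterson, and U.~Zwick.
A deterministic subexponential algorithm for solving parity games.
\emph{SIAM Journal on Computing}, 38(4):1519--1532, 2008.

\bibitem{ms99}
Y.~Mansour and S.~P. Singh.
On the complexity of policy iteration.
In \emph{UAI}, pages 401--408, 1999.

\bibitem{parys19}
P.~Parys.
Parity games: Zielonka's algorithm in quasi-polynomial time.
In \emph{MFCS}, 2019.

\bibitem{schewe08}
S.~Schewe.
An optimal strategy improvement algorithm for solving parity and payoff games.
In \emph{CSL}, pages 369--384, 2008.

\bibitem{vj00}
J.~V\"oge and M.~Jurdzi\'nski.
A discrete strategy improvement algorithm for solving parity games.
In \emph{CAV}, pages 202--215, 2000.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:neglect}}

Fix a region $(H,I)$ of an $(L,B)$-attentive run, and a long $p$-phase $\Phi$.
Let $Y$ be the function $\Val_p$ on $H\cup\partial H$, which does not change
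during $\Phi$. For every edge $(v,u)$ from a Max vertex $v\in H$ to a vertex
$u\in H\cup\partial H$ we have
\begin{equation}\label{eq:nobig}
Y(v)\ge w_p(v)+Y(u).
\end{equation}
Otherwise this one edge would be profitable throughout $\Phi$, and so it would
be neglected.

\subsection{Proof of Proposition~\ref{prop:split}}

\begin{proof}
Let $(v,u)$ be relevant in $\Phi$, with $v,u\in H$. Then $Y(u)$ equals the label
of $v$. This is immediate for a tight edge, and for a profitable edge it follows
from~\eqref{eq:nobig} and the monotonicity of rounding. So the label of $v$ is
the label of $u$ plus $w_p(u)$.

Each label has a unique expansion in powers of $-N$ with digits in
$\{0,\dots,n\}$. If $\pri(u)<p$, then $u$ and $v$ are in the same class.
Otherwise the label of $v$ has a larger digit sum than the label of $u$. We
number the classes in order of increasing digit sum. Then every edge from $H_j$
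that is relevant in $\Phi$ leads to $H_1\cup\dots\cup H_j\cup\partial H$.

Let $t_0$ be the first time of $\Phi$. Let $t_j$ be the first time in $\Phi$, no
earlier than $t_{j-1}$, at which no vertex of $H_j$ has a profitable edge. If
there is no such time, let $t_j=1+\max\Phi$. We show by induction on $j$ that,
from $t_j$ to the end of $\Phi$, the class $H_j$ has constant valuations and no
profitable edge.

Suppose that $H_j$ has no profitable edge at time $t\ge t_j$, and that
$t+1\in\Phi$. A shortest path from $v\in H_j$ at time $t$ consists of tight
edges. It therefore first leaves $H_j$ for an earlier class or for $\partial H$,
where valuations are the same at times $t$ and $t+1$. No vertex of $H_j$ is
switched, so this part of the path is still available at time $t+1$. Hence the
valuation of $v$ does not increase. An edge from $H_j$ that is profitable at
time $t+1$ is relevant in $\Phi$, so neither of its ends has changed valuation,
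and it would have been profitable at time $t$. This completes the induction.

It follows that $(H_j,[t_{j-1},t_j))$ is a region. Since $H$ has a profitable
edge at every time in $\Phi$, we have $t_r=1+\max\Phi$, and so these intervals
cover $\Phi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:giant}}

\begin{proof}
Choose one giant class in each of the phases being counted. Let $\Phi$ be one of
them, and let $\Phi'$ be a later one. Let $Y,Y'$ be their rounded valuations,
and let $c,c'$ be the labels of their giant classes. We will show that, as
subsets of $H\cup\partial H$,
\begin{equation}\label{eq:below}
\{u: Y(u)<c\}\subsetneq\{u: Y'(u)<c'\}.
\end{equation}
This is sufficient, because $|H\cup\partial H|\le n+1$.

Let $Z$ be the intersection of the two giant classes, so that
$|H\setminus Z|<L$. The function $D=Y'-Y$ is nonnegative. It vanishes on
$\partial H$, and it equals $c'-c$ on $Z$. Since the phases are different, its
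maximum $M$ is positive. Let $W=\{v:D(v)=M\}\subseteq H$. We claim that
\begin{equation}\label{eq:claim}
W\cap Z\ne\emptyset,\quad\text{and some }u\in(H\cup\partial H)\setminus W
\text{ has }Y(u)=c.
\end{equation}
The first part gives $M=c'-c$, so $Y(u)<c$ implies $Y'(u)<c'$. The second part
gives a vertex with $Y(u)=c$ and $Y'(u)<c'$. So~\eqref{eq:claim}
implies~\eqref{eq:below}.

Suppose that~\eqref{eq:claim} fails. Fix a strategy $\sigma'$ from $\Phi'$, and
let $\chi$ be its restriction to the Max vertices of $W\setminus Z$. Let
$\sigma$ be any strategy from $\Phi$. Let $\psi$ follow $\chi$ on
$W\setminus Z$, and follow $\sigma$ on $W\cap Z$. We show that $(W,\psi)$ is a
snare with which $\sigma$ is inconsistent.

We first check that neither $\psi$ nor $\br(\sigma)$ leaves $W$. Let $v\in W$,
and let $u$ be the successor that they choose. The edge $(v,u)$ is tight in
$\sigma$ or in $\sigma'$, so $u\in H\cup\partial H$.
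\begin{itemize}
\item If $v$ belongs to Min, then $Y(v)=w_p(v)+Y(u)$, and
$Y'(v)\le w_p(v)+Y'(u)$ by~\eqref{eq:bellman}. Hence $D(u)\ge D(v)$, and
$u\in W$.
\item If $v\notin Z$ belongs to Max, then $Y'(v)=w_p(v)+Y'(u)$. Together
with~\eqref{eq:nobig}, this again gives $D(u)\ge D(v)$.
\item If $v\in Z$ belongs to Max, then $Y(u)=c$ and $W\cap Z\ne\emptyset$.
Since~\eqref{eq:claim} fails, $u\in W$.
\end{itemize}

Now let $\Gamma$ be a simple cycle in $W$ that follows $\psi$. Each of its edges
lies in $G_\sigma$ or in $G_{\sigma'}$, and $Y'=Y+M$ on $W$. So
$Y(v)\le w_p(v)+Y(u)$ on each of its edges, and the $w_p$-weight of $\Gamma$ is
nonnegative. If $\Gamma$ contains a priority that is at least $p$, then its
largest priority must be even, and $\Gamma$ is positive. Otherwise $Y$ and $Y'$
are constant on $\Gamma$, and on $\Gamma$ they coincide with the labels. Then
$\Gamma$ lies inside $Z$ or is disjoint from $Z$. It is therefore a cycle of
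$G_\sigma$ or of $G_{\sigma'}$, and it is positive by admissibility.

By Proposition~\ref{prop:snare}, some edge of $\psi$ is profitable in $\sigma$.
This is not an edge of $\sigma$, so it is an edge of $\chi$. But $\chi$ has
fewer than $L$ edges and does not depend on $\sigma$. It is therefore neglected
on $\Phi$, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neglect}}

\begin{proof}
Let $T(h)$ be the largest value of $|I|$ over the regions $(H,I)$ of the run
with $|H|\le h$, where $T(h)=0$ for $h<1$. Consider such a region.

Its phases form a tree. The root is $I$, which is a single $2n$-phase. The
children of a $(p+1)$-phase are the $p$-phases that it contains. Given
$\Val_{p+1}(v)$, there are at most $n+1$ possibilities for $\Val_p(v)$, and
$\Val_p(v)$ never decreases. So a phase has at most $n^2+1$ children. No
$0$-phase is long, because an edge from $H$ that is profitable at its start
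stays profitable throughout it.

Starting at the root, replace a phase by its children whenever it is long and
has a giant class. By Proposition~\ref{prop:giant}, this cuts $I$ into at most
$2n(n+2)(n^2+1)\le12n^4$ phases. Each of them is shorter than $B$, or is long
and has only classes of size at most $h-L/2$. Proposition~\ref{prop:split}
therefore gives
\[
T(h)\le12n^4\max\{B,\;n\,T(h-L/2)\},
\]
and hence $T(n)\le B(12n^5)^{\lceil2n/L\rceil}$.

Finally, cut the whole run into at most $n+1$ intervals, during each of which
the set $H\subseteq V$ of vertices with finite valuation is constant. If some
Max vertex of $H$ has an edge to a vertex with infinite valuation, then that
edge is profitable throughout the interval, which must be shorter than $B$.
Otherwise $H$ and the interval form a region with $\partial H\subseteq\{s\}$.
The length of the run is thus at most
\[
(n+1)B(12n^5)^{\lceil2n/L\rceil}\le B(2n)^{6+10n/L}\le B(2n)^{16n/L}.\qedhere
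\]
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We sample the noise in advance. For each iteration and each Max vertex, we
decide whether the vertex is overruled, and we draw a uniformly random ordering
of its outgoing edges together with an extra symbol ``stay''. An overruled
vertex takes the first item that is either ``stay'' or a profitable edge. This
gives the required distribution.

Let $L\le n$, and let $\chi$ be a partial strategy with at most $L$ edges. An
iteration is \emph{lucky} for $\chi$ if every vertex of $\chi$ is overruled, and
has its edge of $\chi$ first and ``stay'' second in its ordering. Any $L$ given
iterations are all lucky with probability at least
\[
\bigl(\varepsilon/(\Delta(\Delta+1))\bigr)^{L^2}\ge\pi,
\qquad\text{where }\pi=e^{-2\lambda L^2}.
\]
In a lucky iteration, every profitable edge of $\chi$ is switched, and no vertex
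switches away from $\chi$. So if iterations $t,\dots,t+L-1$ are all lucky, then
$\chi$ is not neglected on $[t,t+L]$.

There are at most $(2n)^{2L}$ choices for $\chi$. Put
\[
Q=\lceil(2n)^{16n/L}\rceil,\qquad X=(L+1)(2n)^{2L}Q,\qquad
b=\lceil4X/\pi^2\rceil,\qquad B=(L+1)b.
\]
Suppose that each of the first $BQ+1$ strategies has a profitable edge. By
Theorem~\ref{thm:neglect}, some $\chi$ is neglected on one of at most $BQ$
intervals of length $B$. That interval consists of $b$ disjoint intervals of
length $L+1$, and none of them begins with $L$ lucky iterations. The probability
that such a $\chi$ and such an interval exist is at most
\[
BQ(2n)^{2L}e^{-\pi b}=Xb\,e^{-\pi b}\le\frac{2X}{\pi^2b}\le\frac12 .
\]
The same argument applies after any history, so the expected number of
iterations is at most
\[
2BQ=\exp\bigl(O(\lambda L^2+L\log n+(n/L)\log n)\bigr).
\]
The theorem follows by taking
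$L=\min\{n,\lceil(n\ln n/\lambda)^{1/3}\rceil\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Proposition~\ref{prop:good}}

\begin{proof}
We bound the probability that one instance of each condition fails.

A chain has $256r\rho\le8k$ vertices, a rail has $5k$, and the other listed
sequences are shorter. In each iteration, the next vertex that we are waiting
for is pushed with probability at least $1/r$. A binomial variable with
parameters $\Lambda$ and $1/r$ has mean $16k$. By the Chernoff bound, (N1) fails
with probability at most $e^{-2k}$.

In one iteration, a given gate receives no push with probability at most
$e^{-\rho/r}$. If (N2) fails, then the gate that we are waiting for is missed in
at least $2\tau$ of the $4\tau$ iterations. This has probability at most
$2^{4\tau}e^{-2\tau\rho/r}\le e^{-\tau\rho/r}=e^{-8k}$. Condition (N3) also
fails with probability at most $e^{-\tau\rho/r}$. Condition (N4) fails with
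probability at most $2^{32\tau}e^{-16\tau^2/r}\le e^{-2k}$.

The number of instances is $2^k\rho^{O(1)}$, so a union bound completes the
proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chain}}

\begin{proof}
If some $c_{h'}$ with $h'<h$ uses its outer edge, then the inner edge of $c_h$
has value at most $\val(e)-N$. So, among the vertices that use outer edges, only
the one of least index can switch. This proves the first part.

If the chain is not closed, then the strategy leads from $c_{32\tau}$ to $e$
along fewer than $32\tau$ inner edges. This proves the second part.

If $\val(m)\le\val(e)$, then every inner edge has value at most $\val(e)-N$.
Every vertex pushed in $[t,t+\tau)$ therefore uses its outer edge at time
$t+\tau$, and (N4) gives the third part.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clock}}

\begin{proof}
There are fewer than $N/4$ gates, so our choice of weights gives
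\begin{equation}\label{eq:taps}
b-R+\mu<v_1,\qquad v_h+\mu<v_{h+1},\qquad v_\rho<b-Q_\rho<v_{\rho+1}.
\end{equation}
Suppose that the clock is in position $g$ at some time before $t'$, and let $f$
be the valuation of its floor. Each gate $g'\le g$ has valuation $b-g'N>f$, and
each later gate has valuation $f$.

In a touched gate, the last vertex that uses its exit edge has a default edge of
value $f$, so it does not switch. In gate $g+1$ every exit edge is profitable,
so any push touches that gate. In the later gates the exit edges have value
$f-N$, so these gates stay untouched. The exit edges of a block $h$ with
$g_h\le g$ have value $v_h>f$, and so every rail vertex has valuation at least
$f$. The exit edges of a block with $g_h>g$ have value $f-Q_h$, so that block
stays untouched. Together with (N2), this proves the first part.

For the second part, the position lies in $[g_h,g_h+2\tau)$ throughout
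$[u,u+2\tau)$, so the blocks after $h$ are untouched. By (N3), some vertex of
block $h$ has valuation at least $v_h$ from time $u+\tau$ on. The earlier blocks
and the floor offer less than $v_h$, so block $h$ is touched throughout the
tick, and its rail has valuation $v_h$. The valuation of the other rail is $f$,
or is $v_{h'}$ for some $h'<h$. The claim now follows from~\eqref{eq:taps}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

\begin{proof}
Let $\kappa=x_1$, and let $i$ be the least level with $x_i=0$. Primes denote
quantities defined by $x+1$. In particular $\beta'=A_i+C_i$, and $\ell'_j=o_j$
for $j\le i$. Our weights satisfy
\begin{equation}\label{eq:scales}
C_1+\dots+C_{j-1}+2R+\mu\le P_j/4,\qquad P_j\le C_j\le F_j\le P_{j+1}/8 .
\end{equation}
We say that $o_j$ is \emph{low} if $\val(o_j)\le\beta-P_j/2$.
By~\eqref{eq:scales},
\begin{equation}\label{eq:low}
\text{if }o_{j+1}\text{ is low, then }\val(o_{j+1})+F_j<A_j-R .
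\end{equation}

\paragraph{Regular times.}
We call a time $t\ge t_0$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] The strategy uses the spine of $x$.
\item[(R2)] No active gadget at a level $j>i$ with $x_j=0$ is closed.
\item[(R3)] $\val(S_{1-\kappa})\le\beta-R$.
\end{enumerate}
Under (R1), the spine and the escape edges give a path of weight $A_{j-1}$ from
$\ell_j$ to $s$. Valuations never decrease, so $\val(\ell_j)=A_{j-1}$ by (S1).

Suppose that (R1) and (R2) hold, and that all four rails have valuation at most
$M$, where $M\ge\beta$. We claim that
\begin{equation}\label{eq:others}
\val(o_j)\le M-P_j/2
\end{equation}
for all $j>i$, and for all $j$ if the due gadget is not closed. This holds for
$j=k+1$, and we continue downwards. If $x_j=1$, then $o_j=a_j$ has valuation at
most $\max\{A_j,\val(o_{j+1})\}$, and $A_j\le\beta-C_j$. If $x_j=0$, then
$o_j=b_j$. Its edge to the active gadget has value at most $M+\mu-P_j$ by
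Proposition~\ref{prop:chain}, and its other edge has value at most
$\val(o_{j+1})+C_j$. In both cases~\eqref{eq:scales} gives~\eqref{eq:others}.

Next, given (R1) and (R2), each of the following conditions implies (R3).
\begin{enumerate}
\item[(a)] \emph{The due gadget is not closed.} No edge leaving a clock vertex
has positive weight, so all clock valuations are at most
$M=\max\{\beta,\val(o_1)\}$. By~\eqref{eq:others}, $M=\beta$ and $o_1$ is low.
So the input and the floor of the idle clock both have valuation at most
$\beta-R$.
\item[(b)] \emph{Gate $\Lambda$ of the idle clock is untouched.} Then
$\val(S_{1-\kappa})=\val(S_\kappa)-R$. We also have
$\val(S_\kappa)\le\max\{\beta,\val(S_{1-\kappa})-R\}$, and so
$\val(S_\kappa)\le\beta$.
\end{enumerate}
By (S1), (S4), and (a), the time $t_0$ is regular.

At a regular time, the current rails have valuation at most $\beta$, and the
idle rails have valuation at most $\beta-R$. So $o_j$ is low for $j>i$, and for
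all $j$ if the due gadget is not closed. If the due gadget is closed, then its
centre has valuation $A_i+F_i$. Thus $o_i=b_i$ is either low, or has valuation
$\beta'$ through its edge to the due gadget. By downward induction, each
$o_j=a_j$ with $j<i$ is either low, or has valuation $\beta'$ through its edge
to $o_{j+1}$.

\paragraph{The guarded gadgets stay open.}
Let $t_2$ be the first time after $t_0$ that is not regular, or
$t_0+8\Lambda+1$ if that is earlier. Proposition~\ref{prop:clock} applies to the
current clock on $[t_0,t_2)$, with $b=\beta$. This clock does not run out,
because it has $10\Lambda$ untouched gates at time $t_0$. So, up to time $t_2$,
the first tick ends within $6\tau$ iterations of $t_0$, and each later tick ends
within $4\tau$ iterations of the one before.

We claim that, when a tick $h$ ends no later than $t_2$, each guarded gadget has
at least $16\tau$ outer edges in its chain on the leading rail. If $h\le\rho$,
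we claim the same for the due gadget. By (S3) and~\eqref{eq:taps}, the port of
that chain has valuation $v_h$ during the tick. By
Proposition~\ref{prop:chain}, it is enough to show that the centre has valuation
at most $v_h$ during the tick. By Propositions~\ref{prop:chain}
and~\ref{prop:clock}, this holds whenever a chain on another rail is not closed.

For $h>1$, the chain opened by the previous tick has this property, since it
loses at most $4\tau$ outer edges. For $h=1$ and an active gadget, the chain
given by (S4) has it, since it loses at most $6\tau$. In particular, the due
gadget is not closed during tick $1$, so every $o_j$ is low. By~\eqref{eq:low},
the escape edge of each inactive gadget then has value less than $\beta-R<v_1$.
This proves the claim.

At time $t_2$, fewer than $4\tau$ iterations have passed since the last tick
ended, or fewer than $6\tau$ have passed since $t_0$ if no tick has ended. The
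following facts therefore hold at all times up to and including $t_2$. First,
(R2) holds. Second, the due gadget is closed only after the end of tick $\rho$.
Third, no inactive gadget is closed after the end of tick $1$.

We now show that no spine edge is switched at a time in $[t_0,t_2)$. If $x_j=0$,
then $j\ge i$, so $o_{j+1}$ is low, and the other edge of $a_j$ has value less
than $A_j=A_{j-1}$. If $x_j=1$, then the other edge of $b_j$ leads to the
inactive gadget. When the due gadget is not closed, this edge has value less
than $A_j$ by~\eqref{eq:low}. When the due gadget is closed, the inactive gadget
is not, and the edge has value at most $\beta+\mu-P_j<A_{j-1}$.

So (R1) and (R2) hold at time $t_2$. Either $t_2=t_0+8\Lambda+1$, or (R3) fails
at $t_2$, and then the due gadget is closed by (a). In both cases tick $\rho$
ends before $t_2$.

\paragraph{The idle clock is reset.}
Let $t_1\le t_2$ be the largest time such that $o_1$ is low throughout
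$[t_0,t_1)$. Tick $\rho$ ends after time $t_0+\Lambda$, and the due gadget is
not closed before then, so $t_1>t_0+\Lambda$.

Throughout $[t_0,t_2)$, the floor of the idle clock has the valuation
$\varphi=\beta-\Lambda N-R$. Before $t_1$ its input has a smaller valuation. So
all vertices of the idle clock have valuation at most $\varphi$, and all of its
exit edges have value less than $\varphi$. By propagation, each of its lanes has
valuation $\varphi$ at time $t_0+\Lambda$, and is therefore untouched. The lanes
stay untouched up to and including time $t_1$.

\paragraph{The due gadget closes.}
We show that $t_1\le t_0+6\Lambda$. Suppose not, and suppose also that the due
gadget is not closed at any time in $[t_0,t_0+5\Lambda]$. At these times every
$o_j$ is low. So $\val(a_j)+C_j\le A_{j-1}\le\beta$ for $j<i$, and hence
$\val(U_i)\le\beta$. By~\eqref{eq:low} and (S3), the cap of the due gadget has
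valuation exactly $\beta$.

Tick $\rho+2$ has begun by time $t_0+3\Lambda$. From then on, both current rails
have valuation greater than $\beta-Q_\rho$, by~\eqref{eq:taps}. Hence,
throughout $[t_0+3\Lambda,t_0+5\Lambda]$, the two ports of the due gadget on the
current clock have valuation $\beta-Q_\rho$. Its two ports on the idle clock
have the smaller valuation $\varphi$.

A closed chain leads back to the centre $m$ along a positive cycle. So $\val(m)$
is attained by the escape edge, which has value $A_i+F_i>\beta$, or by a chain
that is not closed. Let $z$ be the least valuation of a port whose chain is not
closed. Since $Q_\rho>\mu>64\tau N$, Proposition~\ref{prop:chain} gives
$\val(m)>z+32\tau N$. By propagation, $\Lambda$ iterations later every chain has
$\val(c_{32\tau})>z$. From then on, the chains whose ports have valuation at
most $z$ are closed. Two applications of this argument close the gadget by time
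$t_0+5\Lambda$, which is a contradiction.

So the due gadget is closed at some time up to $t_0+5\Lambda$. Propagation along
$b_i,a_{i-1},\dots,a_1$ then gives $\val(o_1)\ge\beta'$ at time $t_0+6\Lambda$,
and this contradicts $t_1>t_0+6\Lambda$.

\paragraph{The clocks exchange roles.}
By (b), the time $t_1$ is regular. So $t_1<t_2$, and $o_1$ is not low at time
$t_1$. By our description of regular times, $o_1,\dots,o_i$ all have valuation
$\beta'$ throughout $[t_1,t_2)$, and the strategy uses the spine of $x+1$.

Proposition~\ref{prop:clock} now applies to the idle clock on $[t_1,t_2)$, with
$b=\beta'$, starting from position $0$. Condition (R3) holds while the position
is less than $\Lambda$, by (b). It fails in position $\Lambda$, because then
$\val(S_{1-\kappa})\ge\beta'-\Lambda N$. So $t_2$ is the time at which position
$\Lambda$ is reached, and
\[
t_1+\Lambda\le t_2\le t_1+2\Lambda\le t_0+8\Lambda .
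\]
The $\Lambda$ gates are touched in distinct iterations, so at least $\Lambda$
iterations switch an edge.

It remains to check that the strategy at time $t_2$ represents $x+1$. We have
just shown (S2). At time $t_2-1$, the unused edges of $o_1,\dots,o_i$ have value
at most $\beta<\beta'$. So the spine of $x+1$ is still used at time $t_2$, and
this gives (S1).

For (S3), let $i'$ be the least level with $x'_{i'}=0$. The new leaders already
have their valuations at time $t_1$, and propagation gives the following bounds
at time $t_1+\Lambda$.
\begin{itemize}
\item Through $U_{i'},\dots,U_1$ and $\ell'_1$, the cap of the new due gadget
has valuation at least $\beta'$.
\item Through $U_j,\dots,U_{i'+1}$ and $a_{i'}$, each cap at a level $j>i'$ has
valuation at least $A'_{i'}+C_{i'}$.
\item Through its edge to $\ell'_{j+1}$, the cap of the gadget at level $j$ that
is inactive for $x+1$ has valuation at least $A'_j+F_j$.
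\end{itemize}
By~\eqref{eq:scales}, the last two bounds are at least $\beta'+R$.

For (S4), consider a gadget that is active for $x+1$ at a level $j$ with
$x'_j=0$. If $j>i$, then it is active for $x$ and $x_j=0$. If $j<i$, then it is
inactive for $x$, because digit $j+1$ has changed. In both cases it is guarded
for $x$. So at time $t_2$ it has at least $12\tau$ outer edges in a chain on
clock $\kappa$, which is the idle clock for $x+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We first give a strategy that represents $0$. Each $a_j$ moves to $a_{j+1}$, and
each $b_j$ moves to gadget $(j,0)$. The vertex $U_1$ moves to $a_1$, and each
other $U_j$ moves to $a_{j-1}$. The cap of gadget $(j,0)$ moves to $U_j$, and
the cap of gadget $(j,1)$ moves to $a_{j+1}$. The first $\Lambda$ gates of clock
$0$ use exit edges, and all other lanes use default edges. The chains on clock
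$0$ use inner edges, and the chains on clock $1$ use outer edges.

Under this strategy, no gadget centre can be reached from a port on clock $1$,
and escape edges lead to higher levels. So the only simple cycles are those
formed by a centre and a closed chain. These are positive, and so the strategy
is admissible. Conditions (S1) to (S4) hold by inspection, using $C_j\ge R$.

If the noise is good, then Proposition~\ref{prop:step} applies for
$x=0,\dots,2^k-3$ in turn. So at least $(2^k-2)\Lambda\ge2^k$ iterations switch
an edge. By Proposition~\ref{prop:good}, this happens with probability at least
$1-2^{-k}$.

The counter and the gadgets have $O(k\tau)$ vertices, and the clocks have
$O(\Lambda\rho)$. So the game has at most $\alpha r\rho^3$ vertices, for an
absolute constant $\alpha$. Given $n$ and $\varepsilon$, we take
$\rho=\lfloor(n/(\alpha r))^{1/3}\rfloor$. If $n\ge n_0\varepsilon^{-4}$ for a
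sufficiently large constant $n_0$, then $\rho\ge32r$, and $\rho$ is large enough
for Proposition~\ref{prop:good}. Finally
$k=\rho^2=\Omega((\varepsilon n)^{2/3})$, as required.
\end{proof}

\end{document}
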